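# Stable Distributions, Limited Independence, and a Short Proof of Indyk's Sketching Theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of Indyk's theorem on estimating the $l_p$ norm of a data stream. The stream consists of polynomially many (in $n$) integer updates, of magnitude at most $M$, to an $n$-dimensional vector. For fixed $p\in(0,2]$, we obtain a $(1\pm\epsilon)$-estimate with probability $1-\delta$ from a linear sketch of $O(\log(Mn/\epsilon)\log(2/\delta)/\epsilon^2)$ bits, random bits included. This bound is known; our contribution is the proof, which rests on two observations:

—The cosine of a sum is unchanged when *each term* is reduced modulo $2\pi$. This removes the heavy tails of stable variables at no cost, and Taylor's formula then shows that limited independence suffices.

—At low frequencies, the mean squared errors of the empirical characteristic function are bounded by a geometric series. Thus a single second-moment calculation both locates the scale of the norm and estimates its value.

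Beyond textbook probability and calculus, we use only the classical formula for sampling a stable variable.

Additional Key Words and Phrases: data streams, sketching, stable distributions, limited independence

## 1. INTRODUCTION

A symmetric random variable $X$ is *$p$-stable*, in the standard normalization, if $E[\cos(tX)]=e^{-|t|^p}$ for all real $t$. The dot product of a vector $x$ with independent copies of $X$ is distributed as $\|x\|_pX$, so a few such dot products reveal $\|x\|_p$. The obstacle to using this in small space is that the copies of $X$ cannot be stored. They must be recomputed from a short seed, and then they are no longer independent. In this paper we give an elementary way around this obstacle.

**Stream computation.** A stream $S$ is a sequence of $n^{O(1)}$ pairs $(i,a)$, with $i\in[n]=\{0,\dots,n-1\}$ and $a\in\{-M,\dots,M\}$. It defines a vector $x$ by $x_i=\sum_{(i,a)\in S}a$, and the task is to estimate $L_p(S)=\|x\|_p$ in one pass.

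The main result of [Indyk 2006] (Theorems 2 and 4 there) does this for every fixed $p\in(0,2]$, with relative error $\epsilon$ and failure probability $\delta$ (plus $1/n$ in Theorem 2). The algorithm has $O(\log(1/\delta)/\epsilon^2)$ linear counters. Each counter takes

—$O(\log(Mn/(\epsilon\delta)))$ bits of storage,

—$O(\log(Mn/(\epsilon\delta))\log(n/(\epsilon\delta)))$ random bits,

—$O(\log(n/(\epsilon\delta)))$ arithmetic operations per pair.

Our Theorem 2 meets all of these bounds, by a single argument for all $p$.

One point of reading should be stated. Indyk's Theorem 4 prints the last bound without multiplying it by the number of counters, whereas his Theorem 2 includes that factor. Both algorithms change every counter on every pair, so we read the printed bound as a cost per counter. We prove it in that sense only.

**Earlier proofs.** Indyk estimates the norm by a quantile of the absolute values of the counters. He reduces the randomness by reordering the stream and invoking the generator of [Nisan 1990].

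Kane, Nelson and Woodruff [Kane et al. 2008; 2010] removed the generator and obtained optimal space. We use their log-cosine estimator, and their design of pairwise independent rows with $k$-wise independent entries. Their analysis also uses Taylor's formula. Because stable variables with $p<2$ lack higher moments, it first truncates the terms, using the tail asymptotics of the stable density, and then accounts for the large terms by inclusion-exclusion. It also needs a constant-factor estimate of the norm, which comes from a separate analysis of the median under limited independence.

Gopalan, Kane and Meka [Gopalan et al. 2015, Lemma 4.1] show more generally that limited independence fools products of bounded complex variables of small total variance. Their proof combines logarithms, Taylor's formula and inclusion-exclusion. Our Lemma 1 treats the symmetric, unit-modulus case.

The closest work is the preprint [Ganguly and Kar 2010]. It proposes to scan the frequencies $2^{-s/p}$, as we do, and to reduce modulo $2\pi$ before applying Taylor's formula. However, its Lemma 2.2 reduces the *whole sum*. The reduced sum is not a low-degree polynomial in the terms, so the asserted equality of moments does not follow from limited independence. Also, its error bounds concern a fixed frequency, while the scan selects one that depends on the counters. Our Lemmas 1 and 2 supply these two steps.

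Among other approaches, precision sampling [Andoni et al. 2011] pays a higher power of $1/\epsilon$. The sketches of [Pettie and Wang 2024] also use characteristic functions at geometrically spaced scales, but are analyzed with a random oracle.

**Our approach.** We reduce each term separately. The reduced terms are bounded, symmetric and still $k$-wise independent, so their moments can be compared directly. The resulting error is proportional to $|t|^p\|x\|_p^p$ at a low frequency $t$, and so is our bound on the variance. Hence the errors can be summed over the whole scan. The proof needs no generator for bounded space, no inclusion-exclusion, no preliminary estimate of the norm, and no information about stable densities or quantiles.

## 2. PRELIMINARIES

**Stable distributions.** For $u,v\in(0,1)$ put $\phi=\pi(u-1/2)$ and
$$G(u,v)=\frac{\sin(p\phi)}{(\cos\phi)^{1/p}}\left(\frac{\cos((1-p)\phi)}{\ln(1/v)}\right)^{(1-p)/p}.$$

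FACT 1 [Chambers et al. 1976]. *Let $p\in(0,2]$, and let $U$ be uniform on $(0,1)^2$. Then $X=G(U)$ is symmetric, and $E[\cos(tX)]=e^{-|t|^p}$ for all real $t$.*

**Limited independence.** We use the usual polynomial construction [Joffe 1974], carried out modulo 1 (cf. [Dietzfelbinger 1996]). Identify the unit square with the group $\mathbb T=\mathbb R^2/\mathbb Z^2$. Let $P$ and $Q$ be polynomials of degree less than $k$ whose $2k$ coefficients are independent and uniform in $\mathbb T$. For integers $i,j$ define
$$U_i^j=P(i)+jQ(i).$$
We call $(U_i^j)_i$ the $j$th *row*.

CLAIM 1. *The rows are pairwise independent. The entries of each row are uniform and $k$-wise independent.*

PROOF. A nonsingular $d\times d$ integer matrix $A$ maps $\mathbb T^d$ onto itself. If $\omega$ is uniform in $\mathbb T^d$, then so is $A\omega$, because $A\omega+Az=A(\omega+z)$ shows that its distribution is invariant under all translations.

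Taking $A=\begin{pmatrix}1&j\\1&j'\end{pmatrix}$ with $j\ne j'$ shows that all the coefficients of $P+jQ$ and $P+j'Q$ are independent and uniform. Taking a Vandermonde matrix then gives the second statement. □

**Other assumptions and notation.** We assume $n\ge2$, and that the stream has at most $N=n^{O(1)}$ pairs. Constants in $O(\cdot)$ may depend on $p$ and on the exponent in $N$. Arithmetic operations act on words of $\Theta(\log(Mn/\epsilon))$ bits.

The algorithm needs $p$ to $O(\log(Mn/\epsilon))$ bits. For rational $p$ it is therefore uniform. For other $p$ these bits are built in, which the non-uniform statement in [Indyk 2006] permits.

## 3. ESTIMATING THE $L_P$ NORM OF A STREAM

We first analyze an algorithm that stores a few real numbers and succeeds with constant probability. We then round those numbers and amplify the probability. The derandomization is contained in the following lemma, in which $K=\sinh^2\pi$.

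LEMMA 1. *Let $k\ge2$ be even. Let $Y_0,\dots,Y_{n-1}$ be $k$-wise independent random variables, each symmetric, with $\sum_iE[1-\cos Y_i]\le\lambda\le1$. Then*
$$\Big|E\Big[\cos\sum_iY_i\Big]-\prod_iE[\cos Y_i]\Big|\le2^{1-k}e^K\lambda .$$

PROOF. Obtain $\theta_i\in[-\pi,\pi]$ by subtracting from $Y_i$ the nearest multiple of $2\pi$, with ties broken toward zero. The $\theta_i$ are symmetric and $k$-wise independent. Let $\Theta=\sum_i\theta_i$, and let $\Theta'$ be the sum of fully independent copies of the $\theta_i$. Then $\cos\sum_iY_i=\cos\Theta$. By symmetry and independence,
$$E[\cos\Theta']=\prod_iE[\cos Y_i],\qquad E[\cosh2\Theta']=\prod_iE[\cosh2\theta_i].$$

The first $k$ moments of $\Theta$ and $\Theta'$ agree. The function $\cos y$ differs from its Taylor polynomial of order $k-1$ by at most $y^k/k!$, and $(2y)^k/k!\le\cosh2y-1$. Therefore
$$|E[\cos\Theta]-E[\cos\Theta']|\le\frac{2E[(\Theta')^k]}{k!}\le2^{1-k}\Big(\prod_iE[\cosh2\theta_i]-1\Big).$$

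For $0\le\theta\le\pi$ we have $\sinh\theta\le(\theta/\pi)\sinh\pi\le\sin(\theta/2)\sinh\pi$. Squaring gives $\cosh2\theta\le1+K(1-\cos\theta)$ on $[-\pi,\pi]$. So the last product is at most $e^{K\lambda}$, and $e^{K\lambda}-1\le e^K\lambda$ by convexity. □

**An ideal algorithm.** Set
$$\gamma=p\epsilon/256,\qquad l=\lceil100/\gamma^2\rceil,\qquad h=\lceil2\log_2(NM)\rceil .$$
Let $k$ be the least even integer with $2^{1-k}e^K\le1/\sqrt l$. Thus $l=O(1/\epsilon^2)$ and $k=O(\log(2/\epsilon))$.

(1) Choose and store $P$ and $Q$. They define $X_i^j=G(U_i^j)$. Start the counters $S^j$, $j\in[l]$, at zero.

(2) When $(i,a)$ arrives, add $aX_i^j$ to $S^j$ for every $j$.

(3) For $s=0,\dots,h$ let
$$C_s=\frac1l\sum_j\cos(2^{-s/p}S^j).$$
Select the largest $s$ with $C_s\le2/3$, and return $(2^s\ln(1/C_s))^{1/p}$. If there is no such $s$, or if the selected $C_s$ is below $1/4$, return $0$.

If $x=0$, all counters vanish and the output is $0$. Suppose now that $x\neq0$. Since $x$ is an integer vector, $1\le\|x\|_p^p\le\sum_ix_i^2\le2^h$. Define
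$$\lambda_s=2^{-s}\|x\|_p^p,$$
and let $s^*\in\{0,\dots,h\}$ be the index with $1/2<\lambda_{s^*}\le1$.

LEMMA 2. *With probability at least $0.9$, we have $|C_s-e^{-\lambda_s}|\le\gamma$ for all $s$ with $s^*\le s\le h$.*

PROOF. Fix $s\ge s^*$ and $j$, and let $Y_i=2^{-s/p}x_iX_i^j$. By Fact 1, $E[\cos Y_i]=\exp(-2^{-s}|x_i|^p)$. Hence $\prod_iE[\cos Y_i]=e^{-\lambda_s}$ and $\sum_iE[1-\cos Y_i]\le\lambda_s\le1$. By Claim 1 and Lemma 1, the mean $\mu$ of $\cos(2^{-s/p}S^j)$ satisfies
$$|\mu-e^{-\lambda_s}|\le\lambda_s/\sqrt l .$$
In particular $1-\mu\le2\lambda_s$, so the variance of this cosine is at most $1-\mu^2\le4\lambda_s$. As the rows are pairwise independent,
$$E[(C_s-e^{-\lambda_s})^2]\le\frac{4\lambda_s}{l}+\frac{\lambda_s^2}{l}\le\frac{5\lambda_s}{l}.$$
Since $\sum_{s\ge s^*}\lambda_s\le2$, Markov's inequality bounds the total failure probability by $10/(l\gamma^2)\le0.1$. □

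The next lemma is deterministic. It allows twice as much error, to leave room for rounding.

LEMMA 3. *Suppose that step (3) is run with any numbers $C_s$ such that $|C_s-e^{-\lambda_s}|\le2\gamma$ for $s^*\le s\le h$. Then its output lies in $(1\pm\epsilon/2)\|x\|_p$.*

PROOF. Note that $2\gamma\le1/64$. Since $C_{s^*}\le e^{-1/2}+1/64<2/3$, some $s\ge s^*$ is selected. For this $s$, both $C_s$ and $e^{-\lambda_s}$ are at least $1/e-1/64>1/4$. So $|\ln(1/C_s)-\lambda_s|\le8\gamma$. Moreover, $C_s\le2/3$ gives
$$\lambda_s\ge1-e^{-\lambda_s}\ge1/3-1/64>1/4 .$$
Thus the output is $(1+\rho)^{1/p}\|x\|_p$, where $|\rho|\le32\gamma=p\epsilon/8\le1/4$. As $|\ln(1+\rho)|\le2|\rho|$, the factor $(1+\rho)^{1/p}$ lies between $e^{-\epsilon/4}$ and $e^{\epsilon/4}$. □

Lemmas 2 and 3 together prove the following.

THEOREM 1. *With probability at least $0.9$, the ideal algorithm returns a value in $(1\pm\epsilon/2)L_p(S)$.*

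**Bounded precision.** What remains is a routine discretization, in the manner of [Indyk 2006]. Let $\eta$ be the largest power of two not exceeding $1/(100nl)$.

CLAIM 2. *There is $b=O(k\log(n/\epsilon))$ with the following property. The first $b$ bits of the $4k$ real numbers describing $P$ and $Q$ determine multiples $\tilde X_i^j$ of $\eta/2$, of magnitude at most $\eta^{-O(1)}$, such that*
$$\Pr\big[\,|\tilde X_i^j-X_i^j|\le\eta\text{ for all }i\in[n],\,j\in[l]\,\big]\ge0.9 .$$
*Given $i$, the $l$ numbers $\tilde X_i^j$ can be computed in $O(l\log(n/\epsilon))$ operations, with $O(k)$ words of work space.*

PROOF. On the square $R=[\eta,1-\eta]^2$, the quantities $\cos\phi$, $\cos((1-p)\phi)$ and $\ln(1/v)$ lie in $[\eta,1/\eta]$. For the second of these, use $|1-p|\le1$. Their derivatives have magnitude at most $1/\eta$. Hence there is a constant $c=c(p)\ge1$ such that $|G|$ and $|\partial_uG|+|\partial_vG|$ are at most $\eta^{-c}$ on $R$.

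Compute $\tilde U_i^j$ like $U_i^j$, but from the truncated coefficients. Each coordinate changes by at most $lkn^k2^{-b}$ modulo 1. Take the least $b$ for which this is at most $\eta^{c+1}/2$. If $\tilde U_i^j\notin R$, set $\tilde X_i^j=0$. Otherwise evaluate $G(\tilde U_i^j)$ to within $\eta/4$, by a fixed deterministic routine, and round to the nearest multiple of $\eta/2$.

Except with probability $8\eta nl<0.1$, every $U_i^j$ lies in $[2\eta,1-2\eta]^2$. Then no coordinate wraps around, every $\tilde U_i^j$ lies in $R$, and
$$|\tilde X_i^j-X_i^j|\le\eta^{-c}\cdot\eta^{c+1}/2+\eta/2=\eta .$$

A $b$-bit number occupies $O(k)$ words. Horner's rule evaluates both truncated polynomials at $i$ in $O(k^2)=O(l)$ operations, and each $\tilde U_i^j$ takes $O(k)$ more. To evaluate $G$, it suffices to sum $O(\log(1/\eta))$ terms of the power series for $\sin$, $\cos$, $\ln$ and $\exp$, on $O(\log(1/\eta))$-bit numbers. Here the arguments of $\ln$ are first scaled into $[1/2,1]$, and those of $\exp$ have magnitude $O(\log(1/\eta))$. Both $k$ and $\log(1/\eta)$ are $O(\log(n/\epsilon))$. □

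THEOREM 2. *Fix $p\in(0,2]$. For any $0<\epsilon,\delta<1$ there is an algorithm, uniform if $p$ is rational, that maintains a linear sketch of a stream $S$ of $n^{O(1)}$ pairs and returns a value in $(1\pm\epsilon)L_p(S)$ with probability at least $1-\delta$. It uses*

—*$O(\log(Mn/\epsilon)\log(2/\delta)/\epsilon^2)$ bits of storage, including its random bits,*

—*$O(\log(n/\epsilon)\log^2(2/\epsilon)\log(2/\delta))$ random bits,*

—*$O(\log(n/\epsilon)\log(2/\delta)/\epsilon^2)$ arithmetic operations per pair, that is, $O(\log(n/\epsilon))$ per counter.*

PROOF. Run the algorithm with $\tilde X_i^j$ in place of $X_i^j$, keeping the counters $\tilde S^j=\sum_ix_i\tilde X_i^j$ exactly. In step (3), compute each average to within $\gamma/2$, and the final expression to relative error $\epsilon/4$.

If $x=0$, the output is still $0$. Otherwise, the events of Lemma 2 and Claim 2 both occur with probability at least $0.8$. Suppose that they do. For $s\ge s^*$ we have $2^{-s/p}|x_i|\le\lambda_s^{1/p}\le1$ for every $i$, so
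$$2^{-s/p}|\tilde S^j-S^j|\le n\eta\le\gamma/2 .$$
The cosine is 1-Lipschitz, so each computed average with $s\ge s^*$ is within $2\gamma$ of $e^{-\lambda_s}$. By Lemma 3, the output lies in $(1\pm\epsilon)L_p(S)$. By the Chernoff bound, the median of $O(\log(2/\delta))$ independent copies fails with probability at most $\delta$.

One copy has $l$ counters. Each is a multiple of $\eta/2$ of magnitude at most $NM\eta^{-O(1)}$, and so takes $O(\log(Mn/\epsilon))$ bits. Step (3) handles one $s$ at a time, with $O(1)$ further numbers of this length. The seed has $4kb=O(k^2\log(n/\epsilon))$ bits, which fits in the storage bound because $k^2=O(l)$. Claim 2 gives the update time. □

## 4. EXTENSIONS AND DISCUSSION

**Distances.** Suppose that two streams, with vectors $x$ and $y$, are sketched with the same seed. Subtracting the counters gives exactly the sketch of $x-y$. So Theorem 2, with $2N$ in place of $N$, estimates $\|x-y\|_p$ from the two sketches.

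**Limitations.** We have not optimized constants, and $K$ is large. The degree of independence $k$ does not depend on $n$ or $M$, but it grows with $1/\epsilon$. The embedding results of [Indyk 2006] (Theorems 3, 5 and 6 there) are separate statements and are not treated here.
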